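# How Many Mixture Components Does the Bethe Free Energy Need on a Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-shot inference minimizes the Bethe free energy over mixtures of $K$ product distributions. On a tree, the gap between the optimum and $-\log\mathcal Z$ vanishes as $K$ grows. We determine the worst-case rate, up to constant factors, for three classes of trees with $m$ edges. With $q$ states and arbitrary potentials, the gap is $\Theta(m\log(1+q^2/K))$ whenever $m\ge34(1+K/q^2)$, so the best mixture improves on $K$ independent samples by only a constant factor. For Ising trees with couplings of magnitude at most $\beta$, $O(e^{2\beta})$ components give a gap of exactly zero, whatever the size, degrees and fields. This order is optimal once $m\ge e^{2\beta}$. For variables in $[0,1]$ with uniformly positive, uniformly $\alpha$-Hölder edge potentials, the worst-case gap is $\Theta(mK^{-2\alpha})$ with unrestricted univariate components, but at least of order $m(K\log 2K)^{-\alpha}$ with Beta or truncated Gaussian components.

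## 1 INTRODUCTION

Markov random fields (MRFs) describe large joint distributions through local interactions, and variational methods make inference in them practical by fitting a tractable surrogate. The one-shot method of Xiong et al. (2019) takes the surrogate to be a mixture of $K$ product distributions and fits it by minimizing the Bethe free energy (BFE). Its authors recommend it for tree-structured models because there the optimum approaches $-\log\mathcal Z$ as $K\to\infty$.

That guarantee comes without a rate, and the rate matters because the cost of an iteration is quadratic in $K$. It also cannot be read off a single edge. An edge between two $q$-state variables is represented exactly by $q$ components. In a tree, however, all edges must use the same mixture weights, and all edges at a node must use the same univariate components there.

In this work, we determine what this sharing costs on trees with $m$ edges. All results concern the global optimum of the BFE.

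- **With arbitrary discrete potentials, sampling is optimal.** A mixture of $K$ samples has expected gap at most $m\log(1+q^2/K)$. If $m\ge34(1+K/q^2)$, there is a path with positive potentials on which no mixture improves this bound by more than a factor of 70. Exactness on long paths can therefore require order $mq^2$ components (Theorem 2).
- **With bounded discrete interactions, a fixed number of components is exact.** This number does not depend on the tree or its node potentials (Theorem 3). For Ising trees with couplings of magnitude at most $\beta$, the worst-case number is $\Theta(\min\{m,e^{2\beta}\})$. The worst-case gap stays of order $m/K$ until $K$ is within a constant factor of this threshold (Theorem 5).
- **With smooth continuous interactions, sharing is free but parametric components are costly.** For uniformly positive, uniformly $\alpha$-Hölder edge potentials on $[0,1]^2$, unrestricted components attain the optimal single-edge rate $K^{-2\alpha}$ per edge on every tree. Beta and (truncated) Gaussian components, the families used in one-shot inference, lose at least half of this exponent in the worst case (Theorem 7).

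## 2 TREE-STRUCTURED MARKOV RANDOM FIELDS

Let $(\mathcal V,\mathcal E)$ be a tree with $m\ge1$ edges and an arbitrary root. We consider distributions
$$p(x)=\frac1{\mathcal Z}\prod_{i\in\mathcal V}\phi_i(x_i)\prod_{(i,j)\in\mathcal E}\psi_{ij}(x_i,x_j)$$
with nonnegative potentials and $0<\mathcal Z<\infty$. Their node and edge marginals are $p_i$ and $p_{ij}$. A mixture of $K$ product distributions has beliefs
$$b_i=\sum_{k=1}^Kw_kb_i^k,\qquad b_{ij}(x,y)=\sum_{k=1}^Kw_kb_i^k(x)b_j^k(y).\tag{1}$$
Unless stated otherwise, the univariate distributions $b_i^k$ are unrestricted.

Jaakkola and Jordan (1999) studied such mixtures with the exact entropy, where they improve on mean field by at most $\log K$. That limitation does not apply to the BFE, which involves only the beliefs (1). Guo et al. (2019) and Xiong et al. (2019) combined mixtures with the BFE, and Chen et al. (2020) extended the latter paper's boundedness theorem beyond Gaussian models. We know of no earlier sharp bounds on the dependence on $K$ for trees.

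The upper bounds in Theorem 2 are standard. Rates of order $1/K$ are familiar in mixture approximation (Li and Barron, 1999), and the sampling estimate we use appears in Paninski (2003). Sample spaces with about one point per constraint follow from Carathéodory's theorem (Koller and Megiddo, 1994). Schulman (1992) constructed small sample spaces that are uniform on prescribed neighborhoods. Lower bounds for approximate Carathéodory problems (Mirrokni et al., 2017) concern norms on other polytopes. Here a lower bound must hold on a tree and against arbitrary product components.

For a single smooth kernel, rates of low-rank approximation are classical (see Temlyakov, 2003). The main new point in Theorem 7 is that one mixture attains this rate on all edges at once. Our constructions borrow the idea of passing to a vertex of a polytope so that few coordinates are fractional (Beck and Fiala, 1981), and the inversion of a noise channel from randomized response (Warner, 1965). The continuous lower bounds adapt the sign-pattern counting of Alon et al. (1985).

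### 2.1 THE BETHE GAP

Beliefs on a tree are the marginals of the Markov distribution
$$b_T=\prod_i b_i\prod_{(i,j)}\frac{b_{ij}}{b_ib_j}.$$
The BFE satisfies $\mathcal F(b)+\log\mathcal Z=\mathrm{KL}(b_T\|p)$ (Yedidia et al., 2005). For continuous variables we take this identity as the definition of $\mathcal F$, since separate entropy terms may be infinite. The *gap* is
$$\Delta_K(p)=\inf_b\ \mathrm{KL}(b_T\|p),$$
where $b$ ranges over (1). It is nonincreasing in $K$. The chain rule, applied from the root, gives
$$\mathrm{KL}(b_T\|p)\le\sum_{(i,j)\in\mathcal E}\mathrm{KL}(b_{ij}\|p_{ij}).\tag{2}$$

Our lower bounds are obtained by repeating a short path.

**Lemma 1.** *Let $p$ be a model on a path with $n$ nodes, where $2\le n\le m+1$. Form a path with $m$ edges from $\lfloor(m+1)/n\rfloor$ disjoint copies of $p$, setting all other potentials to 1. Its gap is at least $m\Delta_K(p)/(2n)$. The same holds when the univariate components are restricted to a given family.*

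*Proof.* The copies are independent, and divergence from a product distribution is at least the sum of the marginal divergences. The marginal of $b_T$ on a copy is the Markov distribution of that copy's beliefs, so each copy contributes at least $\Delta_K(p)$. There are at least $m/(2n)$ copies. □

## 3 DISCRETE MODELS

Throughout this section every variable has $q\ge2$ states.

### 3.1 OPTIMALITY OF SAMPLING

**Theorem 2.** *(a) Every tree model satisfies $\Delta_K(p)\le m\log(1+q^2/K)$, and $\Delta_K(p)=0$ if $K\ge mq^2$.*

*(b) If $m\ge34(1+K/q^2)$, there is a path with $m$ edges and strictly positive potentials for which*
$$\Delta_K(p)\ge\frac m{70}\log\Big(1+\frac{q^2}K\Big).$$

*Proof.* (a) Use the empirical distribution of $K$ independent samples from $p$. On each edge, $\mathbb E\,\chi^2(b_{ij}\|p_{ij})\le(q^2-1)/K$. The first claim follows from $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's inequality and (2). The vectors of edge marginals lie in an affine space of dimension $m(q^2-1)$, so Carathéodory's theorem gives the second claim.

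(b) Split the states into sets $S_0$ and $S_1$ of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. On a path with nodes $1,\dots,L+3$, use potentials in $\{0,1\}$ to impose the following constraints:

- $x_1\in S_0$ and $x_{L+3}\in S_1$;
- the first and last edges join equal states;
- each other edge joins equal states or passes from $S_0$ to $S_1$.

A valid configuration consists of $t$ copies of some $a\in S_0$ followed by copies of some $a'\in S_1$, where $2\le t\le L+1$. Thus $p$ is uniform on $L\lfloor q^2/4\rfloor\ge Lq^2/5$ configurations.

Two valid configurations at Hamming distance one have the same $a$ and $a'$, since each of these states occurs at least twice. They also have consecutive values of $t$. The Hamming graph on valid configurations is therefore a disjoint union of paths. A product set with three or more elements contains a triangle or a four-cycle, so a product set of valid configurations has at most two elements.

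Suppose $\mathrm{KL}(b_T\|p)$ is finite. Then the beliefs vanish on all forbidden values, so every component of positive weight is supported on at most two valid configurations. If $b_T$ gives positive mass to the configuration $(t,a,a')$, then $b_{t,t+1}(a,a')>0$. No other valid configuration has these two values at these two positions, so some component contains this one. Hence $b_T$ is supported on at most $2K$ configurations, and
$$\Delta_K(p)\ge\log\frac{Lq^2}{10K}.$$

Put $z=q^2/K$ and $L=\lceil30(1+1/z)\rceil$. The path has at most $34(1+1/z)$ nodes, and its gap is at least $\log(3(1+z))$. Lemma 1 gives a path with $m$ edges and gap at least
$$\frac m{68}\cdot\frac z{1+z}\big(1+\log(1+z)\big)\ge\frac m{68}\log(1+z),$$
where we used $z\ge\log(1+z)$.

Finally, replace each zero potential value by $\epsilon$. The resulting BFEs are continuous on the compact set of mixture parameters and increase to the original BFE as $\epsilon\downarrow0$. Their minima therefore converge to the original minimum. The partition functions also converge, so the bound holds with 70 in place of 68 for small $\epsilon>0$. □

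### 3.2 EXACTNESS UNDER BOUNDED INTERACTIONS

The preceding example uses very strong interactions. We now show that bounded interactions allow exactness with a number of components that is independent of the tree. A positive function $\psi$ has *cross ratios at most $\Lambda$* if
$$\psi(x,y)\psi(x',y')\le\Lambda\,\psi(x,y')\psi(x',y)\quad\text{for all }x,x',y,y'.$$

Let $\mu_i,\mu_j$ be the marginals of $x_i,x_j$ after the edge $(i,j)$ is deleted. Then $p_{ij}=r_{ij}\,p_ip_j$, where
$$r_{ij}(x,y)=\frac{\psi_{ij}(x,y)\ \mathbb E_{\mu_i\otimes\mu_j}\psi_{ij}}{\mathbb E_{\mu_j}\psi_{ij}(x,\cdot)\ \mathbb E_{\mu_i}\psi_{ij}(\cdot,y)}.\tag{3}$$
This kernel has the same cross ratios as $\psi_{ij}$, and
$$\mathbb E_{p_j}r_{ij}(x,\cdot)=\mathbb E_{p_i}r_{ij}(\cdot,y)=1\quad\text{for all }x,y.\tag{4}$$
These formulas also hold for continuous variables.

Call a family $(p_i,r_{ij})$ of distributions and positive kernels a *$\Lambda$-system* if it satisfies (4) and has cross ratios at most $\Lambda$. A mixture *realizes* it if $b_i=p_i$ and $b_{ij}=r_{ij}p_ip_j$. Averaging the cross-ratio inequality over $y'\sim p_j$ gives $r_{ij}(x,y)\le\Lambda r_{ij}(x',y)$, and the same holds in the other coordinate. Together with (4), this gives $1/\Lambda\le r_{ij}\le\Lambda$.

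**Theorem 3.** *If $K\ge32\Lambda^3q^4$, every $q$-state $\Lambda$-system on a tree is realized by $K$ equally weighted components. In particular, $\Delta_K(p)=0$ for every tree model whose edge potentials have cross ratios at most $\Lambda$.*

*Proof.* Node potentials can make marginals arbitrarily small. The following lemma, proved in Appendix A, removes this difficulty.

**Lemma 4.** *For every $q$-state $\Lambda$-system there is a $4\Lambda$-system $(\pi_i,\tilde r_{ij})$ with $\pi_i\ge1/(4\Lambda q)$ and $\tilde r_{ij}\ge1/(2\Lambda)$, any realization of which yields a realization of the original system with the same weights.*

It therefore suffices to realize tables $\pi_{ij}=\tilde r_{ij}\pi_i\pi_j$ whose entries are at least $1/(32\Lambda^3q^2)\ge q^2/K$. Call a univariate component *soft* if it is not a point mass. We choose components from the root downward. At each node $i$, they will average to $\pi_i$ and at most $q^2$ will be soft.

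At the root, take a vertex of the polytope of $K$ distributions with the required average. This polytope is defined by nonnegativity and $K+q$ equations. A vertex has at most $K+q$ nonzero coordinates, and hence at most $q$ soft components.

Given a parent $i$, consider the polytope of distributions $b_j^1,\dots,b_j^K$ at a child $j$ that satisfy $b_{ij}=\pi_{ij}$. To see that it is nonempty, choose $b_j^k$ arbitrarily whenever $b_i^k$ is soft. These indices contribute at most $q^2/K$ to each entry, so subtracting their contribution from $\pi_{ij}$ leaves a nonnegative table. Row $x$ of that table sums to the total weight of the indices for which $b_i^k$ is the point mass at $x$. For those indices, let $b_j^k$ be the normalized row.

This polytope is defined by nonnegativity and $K+q^2$ equations, so any vertex has at most $q^2$ soft components. Choosing a vertex for each child completes the induction. □

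### 3.3 THE THRESHOLD FOR ISING TREES

An Ising tree has $x_i\in\{0,1\}$, arbitrary node potentials, and
$$\psi_{ij}(x,y)=\exp\big(J_{ij}(2x-1)(2y-1)\big).$$
If $|J_{ij}|\le\beta$, its cross ratios are at most $\Lambda=e^{4\beta}$.

With equal weights, exactness for all such models requires $K\ge e^{4\beta}$. Indeed, equal weights imply $b_{ij}(1,1)\le Kb_i(1)b_j(1)$. On a single edge with $J_{ij}=\beta$, formula (3) gives $r_{ij}(1,1)\to e^{4\beta}$ as both node potentials concentrate on 0. Well-chosen weights reduce the requirement to the order of its square root.

**Theorem 5.** *(a) For each $\beta\ge0$ there is a list of at most $1028e^{2\beta}$ weights, depending only on $\beta$, with which the node and edge marginals of every Ising tree with $|J_{ij}|\le\beta$ can be realized exactly.*

*(b) If $100K\le\min\{m,e^{2\beta}\}$, there is an Ising path with $m$ edges, finite fields and $0\le J_{ij}\le\beta$ for which $\Delta_K(p)\ge10^{-5}m/K$.*

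Together with Theorem 2(a), this shows that the worst-case number of components needed for exactness is $\Theta(\min\{m,e^{2\beta}\})$. It also shows that the worst-case gap in the range of (b) is $\Theta(m/K)$.

*Proof.* (a) Let $L=\lceil\log_4(4\Lambda)\rceil$, so that $2^L\le4e^{2\beta}$. By Lemma 4, it suffices to realize positive edge tables with cross ratios at most $4^L$ and node probabilities in
$$U=[4^{-L}/2,\ 1-4^{-L}/2].$$

We group the components into levels $0,\dots,L$ and prescribe how a node's probability is spread across the levels. For $u\in[0,1]$, write $\bar u=\min\{u,1-u\}$. Let $s(u)$ be the largest $s\in\{0,\dots,L\}$ with $\bar u\le4^{-s}/2$. Define
$$a_\ell(u)=\frac{4^{-\ell}\,\mathbf 1[s(u)\le\ell]}{\sum_{j=s(u)}^L4^{-j}},\qquad M_\ell(u)=\int_0^ua_\ell(z)\,dz,\qquad\omega_\ell=M_\ell(1).$$
Then $\sum_\ell M_\ell(u)=u$ and $M_\ell(1-u)=\omega_\ell-M_\ell(u)$. The set on which $a_\ell$ is positive is an interval, and on that interval
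$$\tfrac34\,4^{s(u)-\ell}\le a_\ell(u)\le4^{s(u)-\ell}.\tag{5}$$
Since $\{u:s(u)=s\}$ has measure at most $4^{-s}$, we have $\omega_\ell\le(\ell+1)4^{-\ell}$.

Put $\varepsilon_\ell=2^{-\ell-L}/64$. Divide the mass $\omega_\ell$ equally among $\lceil\omega_\ell/\varepsilon_\ell\rceil$ components, which form level $\ell$. Each has weight at most $\varepsilon_\ell$, and
$$K\le L+1+64\cdot2^L\sum_{\ell\ge0}(\ell+1)2^{-\ell}\le257\cdot2^L\le1028e^{2\beta}.$$

Describe node $i$ by the vector $f\in[0,1]^K$ with $f_k=b_i^k(1)$, and write $\langle f,g\rangle=\sum_kw_kf_kg_k$. Let
$$\mathcal P(u)=\Big\{f\in[0,1]^K:\ \sum_{k\text{ in level }\ell}w_kf_k=M_\ell(u)\text{ for every }\ell\Big\}.$$
Call $f\in\mathcal P(u)$ *admissible* if each level has at most two coordinates strictly between 0 and 1. The main step, proved in Appendix B, is that an admissible parent can be joined to any permitted child.

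**Lemma 6.** *Let $\pi$ be a positive $2\times2$ probability table with cross ratios at most $4^L$. Suppose that $u=\pi_{10}+\pi_{11}$ and $u'=\pi_{01}+\pi_{11}$ lie in $U$. For every admissible $f\in\mathcal P(u)$ there is a $g\in\mathcal P(u')$ with $\langle f,g\rangle=\pi_{11}$.*

At the root, obtain an admissible vector by filling the coordinates of each level one at a time. Given an admissible parent $f$, choose each child to be a vertex of the nonempty polytope
$$\{g\in\mathcal P(u'):\langle f,g\rangle=\pi_{11}\}.$$
This vertex is admissible. Otherwise three fractional coordinates in one level could be perturbed, in two opposite directions, while preserving the level's mass and the inner product. Since $u$, $u'$ and $\pi_{11}$ determine the table, induction realizes every edge.

(b) Put $n=100K$. Consider the Markov chain $x_0,\dots,x_n$ with $p(x_0=1)=1/4$ in which each step flips the state with probability $1/n$. This is an Ising path with one finite field and $e^{2J}=n-1\le e^{2\beta}$. Its marginals drift:
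$$\mathbb E_p[x_n-x_0]=\tfrac14\big(1-(1-2/n)^n\big)>\tfrac15.$$
Suppose a mixture has $\mathrm{KL}(b_T\|p)\le1/400$. Pinsker's inequality gives
$$b_n(1)-b_0(1)\ge\tfrac15-2/\sqrt{800}>\tfrac18.$$

We show that a fixed fraction of this drift must cross at most $K$ edges. Write $f_t=b_t^k(1)$ for one component, and suppose $f_n>f_0$. Put $\theta=(f_0+f_n)/2$. Some $t$ has $f_{t-1}\le\theta\le f_t$, and then
$$(1-f_{t-1})f_t\ge\theta(1-\theta)\ge(f_n-f_0)/4.$$
Choose one such edge for each component with $f_n>f_0$. Let $W$ count the flips on the set of chosen edges. Summing with weights $w_k$ gives
$$\mathbb E_{b_T}W\ge\big(b_n(1)-b_0(1)\big)/4>1/32.$$
Under $p$, the variable $W$ is a sum of at most $K$ independent Bernoulli$(1/n)$ variables. The Gibbs variational inequality now gives the contradiction
$$\frac1{32}<\mathbb E_{b_T}W\le\mathrm{KL}(b_T\|p)+\log\mathbb E_pe^W\le\frac1{400}+\frac{e-1}{100}<\frac1{32}.$$
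Thus $\Delta_K(p)\ge1/400$. Lemma 1 gives a path with $m$ edges and gap at least $m/(80800K)$. □

## 4 CONTINUOUS MODELS

Fix $\alpha>0$ and $B\ge2$, and put $D=\lceil\alpha\rceil-1$. The $C^\alpha$ norm is the maximum of the supremum norms of the partial derivatives of order at most $D$ and the $(\alpha-D)$-Hölder constants of those of order $D$.

Let $\mathcal H(\alpha,B)$ consist of the tree models with variables in $[0,1]$, integrable node potentials, and edge potentials satisfying $\psi_{ij}\ge1/B$ and $\|\psi_{ij}\|_{C^\alpha}\le B$. Node potentials need not be smooth or bounded. Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $B$.

**Theorem 7.** *For all $m,K\ge1$, the following hold.*

*(a) Every model in $\mathcal H(\alpha,B)$ with $m$ edges has $\Delta_K(p)\le CmK^{-2\alpha}$.*

*(b) Some path in $\mathcal H(\alpha,B)$ with $m$ edges and constant node potentials has $\Delta_K(p)\ge cmK^{-2\alpha}$.*

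*(c) If every $b_i^k$ must be a Beta distribution or a Gaussian truncated to $[0,1]$, some such path has gap at least $cm(K\log2K)^{-\alpha}$.*

### 4.1 THE UPPER BOUND

*Proof of Theorem 7(a).* We realize a coarse version of the model with a constant number of components. We then correct all edges at once using the following lemma, proved in Appendix C.

**Lemma 8.** *Let $u_1,\dots,u_R$ be nonnegative functions on $[0,1]$ that sum to 1. For each nonroot node $j$, let $v_{j1},\dots,v_{jR}$ satisfy $|v_{js}|\le1/12$ and $\mathbb E_{p_j}v_{js}=0$. There is a mixture with $6R$ components such that $b_i=p_i$ for all $i$ and, for every parent $i$ and child $j$,*
$$b_{ij}(x,y)=p_i(x)p_j(y)\Big(1+\sum_s\big(u_s(x)-\mathbb E_{p_i}u_s\big)v_{js}(y)\Big).$$

**Coarse part.** Put $\Lambda=B^4$ and $\eta=1/(2\Lambda)$. The kernels (3) lie between $1/\Lambda$ and $\Lambda$. They also satisfy $\|r_{ij}\|_{C^\alpha}\le C$, because both factors in the denominator of (3) are at least $1/B$ and have $C^\alpha$ norm at most $B$. The kernels
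$$r^\circ_{ij}=\frac{r_{ij}-\eta}{1-\eta}$$
satisfy (4) and take values in $[1/(2\Lambda),2\Lambda]$.

Divide $[0,1]$ into $Q$ equal cells. Let $\nu_{ia}$ be the conditional distribution of $p_i$ on cell $a$, or the uniform distribution on the cell if it has mass zero. On the product of cells $a$ and $a'$, define $\bar r_{ij}$ to be the mean of $r^\circ_{ij}$ under $\nu_{ia}\otimes\nu_{ja'}$.

The cell probabilities and these means form a $Q$-state $(2\Lambda)^4$-system. Apply Theorem 3 to it, and replace state $a$ at node $i$ by $\nu_{ia}$. This gives a mixture with node beliefs $p_i$ and edge beliefs $\bar r_{ij}p_ip_j$. Its number $K_0$ of components depends only on $Q$ and $B$.

**Correction.** Define $e_{ij}=(1-\eta)(r^\circ_{ij}-\bar r_{ij})/\eta$, so that
$$r_{ij}=(1-\eta)\bar r_{ij}+\eta(1+e_{ij}).\tag{6}$$
We have $\mathbb E_{p_j}e_{ij}(x,\cdot)=\mathbb E_{p_i}e_{ij}(\cdot,y)=0$ for all $x,y$. Also $\|e_{ij}\|_\infty\le CQ^{-\min\{\alpha,1\}}$.

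Let $N$ be a multiple of $Q$, and divide $[0,1]$ into $N$ equal intervals. On each interval, interpolate by a polynomial of degree $D$ at $D+1$ interior points in fixed relative positions. Expanding these polynomials in the Bernstein basis writes the interpolation operator as
$$\mathcal Iz=\sum_{s=1}^R\lambda_s(z)u_s,\qquad R=(D+1)N.$$
The $u_s$ are nonnegative and sum to 1. Each $\lambda_s$ is a finite linear combination of point evaluations, with $|\lambda_s(z)|\le C\|z\|_\infty$. Taylor's theorem gives $\|\mathcal Iz-z\|_\infty\le CN^{-\alpha}\|z\|_{C^\alpha}$.

For a child $j$ of $i$, set $v_{js}(y)=\lambda_s(e_{ij}(\cdot,y))$. These functions have mean zero under $p_j$. Fix $Q$, depending only on $\alpha$ and $B$, large enough that $|v_{js}|\le1/12$. Since $\mathcal I$ reproduces $\bar r_{ij}(\cdot,y)$ exactly,
$$\Big|\sum_su_s(x)v_{js}(y)-e_{ij}(x,y)\Big|\le CN^{-\alpha}.$$
Subtracting the mean over $x\sim p_i$ at most doubles this error. Lemma 8 therefore supplies a mixture whose kernels are uniformly within $CN^{-\alpha}$ of $1+e_{ij}$.

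Combine the two mixtures with weights $1-\eta$ and $\eta$. By (6), the result has edge beliefs $\hat r_{ij}p_ip_j$ with $\|\hat r_{ij}-r_{ij}\|_\infty\le CN^{-\alpha}$. Hence
$$\mathrm{KL}(b_{ij}\|p_{ij})\le\chi^2(b_{ij}\|p_{ij})\le\Lambda\|\hat r_{ij}-r_{ij}\|_\infty^2\le CN^{-2\alpha}.$$

The combined mixture has $K_0+6(D+1)N$ components. If $K\ge K_0+6(D+1)Q$, we can take $N\ge cK$ and apply (2). For the remaining, bounded, values of $K$, the single component $\prod_ip_i$ has gap at most $m\log\Lambda$. □

### 4.2 THE LOWER BOUNDS

*Proof of Theorem 7(b) and (c).* By Lemma 1 it suffices to treat one edge. Fix a nonzero smooth function $h$ with compact support in $(0,1)$, such that $h\ge0$ on $(0,1/2)$ and $h(1-x)=-h(x)$. For $H\in\{\pm1\}^{N\times N}$, let
$$\psi_H(x,y)=1+\gamma N^{-\alpha}\sum_{s,t=1}^NH_{st}\,h(Nx-s+1)\,h(Ny-t+1).$$
The summands have disjoint supports. For a small constant $\gamma>0$, each $\psi_H$ is therefore at least $1/2$ and has $C^\alpha$ norm at most 2. It integrates to 1, so we take $p=\psi_H$.

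Let $\sigma_s$ equal $1$ on the left half of $[(s-1)/N,s/N]$, equal $-1$ on the right half, and vanish elsewhere. For a density $b$ on the square, define the matrix
$$T(b)_{st}=\iint\sigma_s(x)\sigma_t(y)\,b(x,y)\,dx\,dy.$$
Then $T(\psi_H)=\kappa H$, where $\kappa=\gamma\|h\|_1^2N^{-\alpha-2}$. Pinsker's inequality gives
$$\mathrm{KL}(b\|\psi_H)\ge\tfrac12\Big(\sum_{s,t}|T(b)_{st}-\kappa H_{st}|\Big)^2.\tag{7}$$
Both parts use the following consequence of Hoeffding's inequality and a union bound over a uniformly random $H$:

$(*)$ Given fewer than $e^{N^2/8}$ sign matrices, some $H$ differs from each of them in at least $N^2/4$ entries.

**Unrestricted components.** For a mixture with $K$ components, $T(b)$ has rank at most $K$. Warren (1968) proved that $n$ real polynomials of degree at most $d$ in $\nu\le n$ variables take at most $(4edn/\nu)^\nu$ sign patterns in $\{\pm1\}^n$.

The entries of a matrix of rank at most $K$ are quadratic polynomials in $2KN$ variables. With $N=128K$, the number of their sign patterns is thus at most $(512e)^{N^2/64}<e^{N^2/8}$. Choose $H$ by $(*)$. Every matrix of rank at most $K$ without zero entries is then at entrywise $\ell_1$ distance at least $\kappa N^2/4$ from $\kappa H$. Such matrices are dense among those of rank at most $K$, so the same bound holds for every $T(b)$. By (7), the gap is at least $cN^{-2\alpha}$, which proves (b).

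**Beta and Gaussian components.** Within either family, the log ratio of two distinct densities has at most two zeros in $(0,1)$. For truncated Gaussians it is a nonzero polynomial of degree at most two. For Betas it has the form $c_0+c_1\log x+c_2\log(1-x)$, whose derivative has at most one zero.

Consequently, the difference of two distribution functions from the same family cannot have signs $+,-,+$ at three increasing points. It vanishes at 0 and 1, so its derivative would have to change sign three times.

Let $N\ge2$ and $G=\lceil N^{\alpha+4}\rceil$. For a distribution function $F$, record which of the inequalities
$$F\big(j/(2N)\big)\ge l/G,\qquad 0\le j\le2N,\quad1\le l\le G,$$
hold. Within one family, no three of these tests are shattered. Shattered tests would have distinct values of $j$, and, in increasing order of $j$, the outcomes $(1,0,1)$ and $(0,1,0)$ would give the excluded sign pattern.

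By the lemma of Sauer (1972), a class that shatters no three of $n$ tests has at most $1+n+\binom n2$ outcomes. The two families together therefore give at most $(6NG)^2$ records.

Classify mixtures by the records of their $2K$ univariate components and the numbers $\lfloor Gw_k\rfloor$. There are at most $(6NG)^{5K}\le N^{CK}$ classes. Components with the same record give integrals of $\sigma_s$ that differ by at most $4/G$, and these integrals lie in $[-1,1]$. Within a class, each entry of $T(b)$ thus varies by at most $(K+8)/G\le9K/G$.

Take $N=\lceil C'\sqrt{K\log2K}\rceil$, with the constant $C'$ large enough that $N^{CK}<e^{N^2/8}$ and $9K/G\le\kappa/2$. Choose one representative from each class and take the sign matrix of its $T(b)$, treating zero as positive. Choose $H$ by $(*)$. Every permitted mixture then has $|T(b)_{st}-\kappa H_{st}|\ge\kappa/2$ in at least $N^2/4$ entries. By (7), the gap is at least $cN^{-2\alpha}$, which proves (c). □

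## 5 DISCUSSION

We have given sharp worst-case forms of the tree guarantee for one-shot inference. Without a bound on the interactions, optimizing a discrete mixture can gain only a constant factor over sampling. With such a bound, a fixed number of components is exact on trees of every size. For smooth continuous interactions, the choice of univariate family changes the exponent of convergence.

These results concern the objective, and a zero gap does not certify queries beyond nodes and edges. For example, take a zero-field Ising path with coupling $J>0$. Two equally weighted components, with independent spins of means $\sqrt{\tanh J}$ and $-\sqrt{\tanh J}$ respectively, have zero gap. They assign correlation $\tanh J$ to every pair of spins, while the true correlation at distance $d$ is $(\tanh J)^d$.

We have not shown that gradient descent finds the mixtures constructed here. We also do not claim that the dependence on $q$ and $\Lambda$ in Theorem 3 is optimal, or that Beta or Gaussian components attain the lower bound in Theorem 7(c).

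## A PROOF OF LEMMA 4

Let $\delta=1/(4\Lambda)$ and $A=(1-\delta)I+(\delta/q)\mathbf 1\mathbf 1^\top$. Define
$$\pi_i=Ap_i,\qquad\tilde r_{ij}=A^{-1}r_{ij}A^{-1}.$$
Then $\pi_i\ge\delta/q$. Moreover, $\tilde r_{ij}\pi_j=A^{-1}r_{ij}p_j=A^{-1}\mathbf 1=\mathbf 1$, and likewise on the other side. Thus (4) holds.

The matrix $(1-\delta)A^{-1}$ subtracts from each entry of a vector $\delta$ times the average entry. If the entries are positive and within a factor $M$ of each other, this multiplies each entry by a number in $[1-\delta M,1]$.

Apply this first to the columns of $r_{ij}$, with $M=\Lambda$. The multipliers lie in $[3/4,1]$. Apply it next to the rows of the result, with $M=4\Lambda/3$. These multipliers lie in $[2/3,1]$. Therefore
$$\tfrac12r_{ij}\le(1-\delta)^2\tilde r_{ij}\le r_{ij}$$
entrywise. It follows that $\tilde r_{ij}\ge1/(2\Lambda)$ and that its cross ratios are at most $4\Lambda$.

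Given components $\tilde b_i^k$ that realize the new system, set
$$b_i^k(x)=\sum_a\tilde b_i^k(a)\,\frac{p_i(x)A(x,a)}{\pi_i(a)}.$$
Each $b_i^k$ is a probability distribution. The resulting beliefs are $b_i=p_i$ and
$$b_{ij}(x,y)=p_i(x)p_j(y)\,(A\tilde r_{ij}A)(x,y)=p_i(x)p_j(y)\,r_{ij}(x,y).\qquad\square$$

## B PROOF OF LEMMA 6

The map $f\mapsto1-f$ takes $\mathcal P(u)$ to $\mathcal P(1-u)$ and preserves admissibility. It suffices to prove that some $g\in\mathcal P(u')$ has $\langle f,g\rangle\ge\pi_{11}$. Applying that statement to the table with its columns exchanged, and complementing the resulting vector, gives a point of $\mathcal P(u')$ with the reverse inequality. Convexity then gives equality.

We may also assume $u\le u'$. Otherwise complement both variables and use the identity $\langle1-f,1-g\rangle-\pi_{00}=\langle f,g\rangle-\pi_{11}$. Our task is now to find $g\in\mathcal P(u')$ with
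$$\langle f,1-g\rangle\le\pi_{10}.$$

Call level $j$ *good* if $M_j(u)=0$, or $M_j(u')=\omega_j$, or $M_j(u')-M_j(u)\ge2\varepsilon_j$. In a good level, the support of $f$ has weight at most $M_j(u')$; in the third case this follows from admissibility. We can therefore choose $g=1$ on that support, and the level contributes zero to $\langle f,1-g\rangle$.

In every other level, choose $g\ge f$ with the required mass. Such a level $j$ contributes at most $\sum_kw_kf_k(1-f_k)\le\varepsilon_j/2$, where the sum is over the level.

If all levels are good, we are done. Otherwise let $\ell$ be the smallest level that is not good, and write
$$\varepsilon=\varepsilon_\ell,\qquad\tau=4^{-\ell},\qquad\rho=u(1-u').$$
The total contribution is at most $\sum_{j\ge\ell}\varepsilon_j/2\le\varepsilon$. It remains to show that $\pi_{10}\ge\varepsilon$. We will use the relations $\varepsilon\le\tau/64$ and $4^L\varepsilon^2=\tau/4096$.

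Since $M_\ell(u)>0$ and $M_\ell(u')<\omega_\ell$, the interval on which $a_\ell$ is positive contains $[u,u']$. Every $z\in U$ satisfies $\bar z\ge4^{-s(z)}/8$, and always $\bar z\le2z(1-z)$. For $z\in[u,u']$, these facts and (5) give
$$\bar z\ge\frac\tau8,\qquad a_\ell(z)\ge\frac{3\tau}{64\,z(1-z)}.$$
Integrating the second inequality, and using that level $\ell$ is not good, we obtain
$$d:=\log\frac{u'(1-u)}{u(1-u')}\le\frac{64}{3\tau}\big(M_\ell(u')-M_\ell(u)\big)<\frac{128\varepsilon}{3\tau}\le\frac23.$$
Since $e^d-1\le3d/2$ on $[0,2/3]$,
$$u'-u=\rho(e^d-1)\le64\rho\varepsilon/\tau\le\rho.$$
It follows that
$$\tau/16\le u(1-u)=\rho+u(u'-u)\le2\rho.$$
Hence $\tau\le32\rho$ and $\varepsilon\le\rho/2$.

Suppose that $\pi_{10}<\varepsilon$. Then
$$\pi_{11}=u-\pi_{10}\ge\frac u2,\qquad\pi_{00}=1-u'-\pi_{10}\ge\frac{1-u'}2,\qquad\pi_{01}=\pi_{10}+u'-u\le\varepsilon\Big(1+\frac{64\rho}\tau\Big).$$
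The bound on cross ratios now gives
$$\frac\rho4\le\pi_{11}\pi_{00}\le4^L\pi_{10}\pi_{01}\le4^L\varepsilon^2\Big(1+\frac{64\rho}\tau\Big)=\frac{\tau+64\rho}{4096}\le\frac{96\rho}{4096},$$
which is impossible. □

## C PROOF OF LEMMA 8

At node $i$, replace $u_s$ by $n_s=\max\{1,\lceil R\,\mathbb E_{p_i}u_s\rceil\}$ copies of $u_s/n_s$. For each child $j$, associate the same function $v_{js}$ with all these copies. There are at most $2R$ resulting terms, and we pad with zero functions to obtain exactly $2R$.

Denote the new functions by $u_{is}$ and $v_{js}$. The sum in the lemma is unchanged, $\sum_su_{is}=1$, and now $\mathbb E_{p_i}u_{is}\le1/R$. Define
$$f_{is}=1+R\big(u_{is}-\mathbb E_{p_i}u_{is}\big),\qquad g_{js}=1+6\Big(v_{js}-\frac1{2R}\sum_tv_{jt}\Big),$$
with $g=1$ at the root.

These functions are nonnegative and have mean 1 under the marginal of their node. Their averages over $s$ are identically 1. Since $\sum_s(u_{is}-\mathbb E_{p_i}u_{is})=0$, a parent $i$ and child $j$ satisfy
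$$\frac1{2R}\sum_sf_{is}(x)g_{js}(y)=1+3\sum_s\big(u_{is}(x)-\mathbb E_{p_i}u_{is}\big)v_{js}(y).\tag{8}$$

Use $6R$ equally weighted components, indexed by a phase $t\in\{0,1,2\}$ and by $s\in\{1,\dots,2R\}$. At node $i$, component $(t,s)$ is
$$f_{is}\,p_i,\qquad g_{is}\,p_i,\qquad\text{or}\qquad p_i,$$
according as the depth of $i$ is congruent to $t$, $t+1$ or $t+2$ modulo 3.

Every node belief is then $p_i$. For a given edge, one phase pairs $f$ at the parent with $g$ at the child and gives the kernel (8). In each of the other two phases, one endpoint does not depend on $s$, so the kernel is 1. Averaging the three phases gives the stated edge beliefs. □
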